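\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\epsilon}

\begin{document}

\title{Learning Approximate Equilibria in Ordinal Potential Games\\ Takes Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an ordinal potential does not allow fast learning of equilibria, even of very coarse mixed ones. In a game with $n$ players, two actions each and costs in $[0,1]$, tossing fair coins is a $\frac12$-Nash equilibrium. We show that for every fixed $\eps<\frac12$, every distributed algorithm needs $2^{\Omega(n)}$ rounds to reach an $\eps$-Nash equilibrium of some ordinal potential game. With an exact potential, $n/\eps$ moves suffice. More precisely, for $\eps=\frac12-\gamma$ the communication and query complexities are $2^{\Theta(\gamma^2n)}$, down to $\gamma$ of order $\sqrt{\log n/n}$, just as for games with no potential at all. Up to a factor polynomial in $n$, the optimal learning time is linear in the range of the potential. Bournez and Cohen expected this dependence for their own dynamics. We also prove that a constant approximation needs $N^{\Omega(1)}$ bits of communication in two-player $N\times N$ ordinal potential games. For two-action games given by circuits, the problem is CLS-complete under randomized reductions for every fixed $0<\eps<\frac12$.
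\end{abstract}

\section{Introduction}

Picture a market whose participants keep revising their choices, each knowing only her own costs. The usual reason to expect such a market to settle is a potential: one quantity that goes down whenever somebody improves her situation. If the potential drops by the amount that the agent gains, an approximate equilibrium is reached quickly. In many models, in scheduling for instance, only the signs of the two variations agree. We ask whether some learning rule is still fast in that case.

Bournez and Cohen \cite{BC} approach this question with stochastic rules that travel through the interior of the simplex of mixed strategies, by analogy with interior point methods. They state a time bound proportional to the initial value of the potential, which can be exponential in the number of players, and they expect it to be tight for ordinal games. One could still hope for a better rule. Paths of pure improvements can be exponentially long, but an algorithm using mixed strategies is not confined to them, and it may stop at any mixed approximate equilibrium. We show that no algorithm can profit from this freedom, for any constant accuracy better than that of coin tossing.

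\medskip
\textbf{Game theory framework.} There are $n$ players. Player $i$ has a finite set of actions and a cost function $c_i$ on pure profiles, with values in $[0,1]$. In a mixed profile $Q=(q_1,\dots,q_n)$ the players draw their actions independently, and $c_i(Q)$ is the expected cost. The \emph{regret} of player $i$ is $c_i(Q)-\min_a c_i(a,Q_{-i})$. The profile is an \emph{$\eps$-Nash equilibrium} if all regrets are at most $\eps$. The relative notion used in \cite{BC}, where the regret is at most $\eps\,c_i(Q)$, is more demanding, so our lower bounds apply to it too.

\medskip
\textbf{Ordinal and exact potentials.} Following \cite{MS}, a function $\phi$ on pure profiles is an \emph{ordinal potential} if, whenever one player changes her action, the variations of $\phi$ and of her cost have the same sign. It is an \emph{exact potential} if the two variations are equal.

An exact potential has range at most $n$. Hence, if players move only when they gain more than $\eps$, they stop at an $\eps$-Nash equilibrium within $n/\eps$ moves. For an ordinal potential with values in $\{0,\dots,H\}$, the same argument only gives a bound of $H$ moves.

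\section{Distributed Learning Algorithms}

\textbf{Generic distributed algorithm.} Our lower bounds hold for all algorithms of the following form, also known as uncoupled dynamics.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
$\bullet$ Initially, each player $i$ knows her own cost function $c_i$, and not those of the others.

$\bullet$ At each round $t$, she computes a mixed strategy $q_i(t)$ by an arbitrary rule, from $c_i$, shared random bits and all past actions. She then draws an action from $q_i(t)$, and everybody observes it.
\end{minipage}}

\medskip
The algorithm \emph{reaches} an $\eps$-Nash equilibrium at the first time $Q(t)$ is one. Memory and computation are unlimited. This covers the algorithms of \cite{BC} and all other payoff-based rules.

As in \cite{CS,HM}, we bound the time through \emph{communication}. Two parties, Alice and Bob, each receive the cost functions of a fixed set of players. They exchange bits, using shared randomness, and each outputs mixed strategies for its own players. The resulting profile must be an $\eps$-Nash equilibrium with probability at least $2/3$. In the \emph{query} model, a single randomized algorithm asks for costs at pure profiles.

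\medskip
\textbf{Results.} Our main result (Theorem \ref{th:main}) concerns two-action games with costs in $\{0,1\}$ and an ordinal potential with values in $\{0,\dots,H\}$. Finding a $(\frac12-\gamma)$-Nash equilibrium takes $\Omega(H/n^2)$ bits, for $H$ as large as $2^{\Omega(\gamma^2n)}$. This remains true if $\Omega(\gamma^2 n)$ players are allowed arbitrary regret. So no distributed algorithm beats the bound of $H$ moves by more than a polynomial factor. The order $\gamma^2n$ of the exponent is optimal, even among games without a potential (Corollary \ref{co:main}).

When the costs and the potential are given by circuits, the problem is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, for each fixed $0<\eps<\frac12$ (Theorem \ref{th:cls}). The hardness reduction is deterministic, while the reduction in the other direction samples to estimate expected costs.

For two players with $N$ actions each, some constant accuracy requires $N^{\Omega(1)}$ bits (Theorem \ref{th:two}).

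All three results come from one combinatorial construction (Theorem \ref{th:core}). It is a potential on nine registers that has no stationary cell, stable or unstable, except at the ends of hidden lines. Unstable cells must be excluded too, because they can support mixed equilibria.

\medskip
\textbf{Related work.} In congestion games, which have an exact potential, even bandit feedback allows learning in time polynomial in $1/\eps$ and in the numbers of players and resources \cite{DPSVC}. Particular algorithms can nevertheless be slow in potential games \cite{APPS}.

Lower bounds for all algorithms were first proved for \emph{pure} equilibria: by Hart and Mansour \cite{HM} for ordinal potential games, and by Babichenko, Dobzinski and Nisan \cite{BDN} for exact ones. They do not address mixed equilibria.

The closest work is that of Babichenko and Rubinstein \cite{BR20} on mixed equilibria of exact potential games. They prove communication bounds of $2^{\Omega(\sqrt n)}$ for two actions and exponentially small $\eps$, and of $N^{\Omega(1)}$ for two players and polynomially small $\eps$. They also prove CLS-completeness at exponentially small accuracy \cite{BR21}. With an exact potential such small values of $\eps$ are unavoidable. For ordinal potentials we reach constant $\eps$, and we raise the exponent from $\sqrt n$ to $n$. Bounds for small constant $\eps$ were known in \emph{general} games \cite{Rub,BR17,GR}, through imitation games that are not designed to have a potential. The threshold $\frac12$ appears in \cite{DFHM}, for PPAD-hardness of general graphical games.

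We borrow several ideas. A flow that runs forward along a hidden line, backward next to it, and towards its origin elsewhere is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}. Our stationary cells adapt the cubes without a dominating direction of \cite{BR20}. Letting players report their local shares of a lifted input comes from \cite{BR17}, the use of error-correcting codes from \cite{Rub}, and the replication of players from \cite{CCT}.

We do not use the Lyapunov argument of \cite[Theorem 4]{BC}. It needs more than an ordinal potential, because agreement of signs does not survive averaging. For example, take four players with actions $a_i\in\{0,1\}$, and let $\mu=\ind[a_1\ne a_2]$. Before rescaling, let $c_3=c_4=\ind[a_3\neq a_4]$, and let $(c_1,c_2)$ be $(2\mu,\mu)$ if $a_3=0$ and $(-\mu,-2\mu)$ if $a_3=1$. Then $3c_3+(-1)^{a_3}\mu$ is an ordinal potential. But when players 3 and 4 rest at their uniform equilibrium, players 1 and 2 face matching pennies, and the replicator dynamics has closed orbits.

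\section{Hidden Lines}

We start from a search problem that involves no game.

\begin{definition}[Line system]
A \emph{line system} consists of a finite alphabet $\Sigma$, a directed graph on the set $\Sigma^2$ of \emph{configurations}, an origin $o\in\Sigma^2$, a level function $\ell:\Sigma^2\to\{0,\dots,\Lambda\}$ and two sets $G_A,G_B\subseteq\Sigma^2$, such that:
\begin{itemize}
\item[(L1)] Each arc changes exactly one coordinate and strictly increases $\ell$. All in-degrees and out-degrees are at most $1$.
\item[(L2)] For $P\in\{A,B\}$, the two ends of any arc are both inside or both outside $G_P$.
\item[(L3)] The origin lies in $G_A\cap G_B$ and no arc enters it.
\end{itemize}
Arcs changing the first coordinate belong to Alice, and the others to Bob. Both know $\Sigma$, $o$ and $\ell$. Party $P$ also knows $G_P$ and its own arcs.

A configuration of $G_A\cap G_B$ is \emph{terminal} if no arc leaves it, or if it differs from $o$ and no arc enters it.
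\end{definition}

\begin{proposition}\label{pr:line}
For every large $L=2^m$ there is a family of line systems with $|\Sigma|=L^{O(1)}$ and $\Lambda=2L$ on which finding a terminal configuration requires $\Omega(L)$ bits of communication.
\end{proposition}

\begin{proof}
\emph{A query problem.} A \emph{node} is a pair $(t,w)$ with a layer $0\le t\le L$ and a word $w\in\{0,1\}^m$. For $t<L$, its two children are $(t+1,w_2\cdots w_m0)$ and $(t+1,w_2\cdots w_m1)$. Each node has at most two parents. A string $\xi\in\{0,1\}^L$ defines a path $u_0=(0,0^m),u_1,\dots,u_L$, by appending $\xi_t$ at step $t$. Give every node a label of three bits. Off the path the label is $000$. On the path it is $1$, followed by two bits naming the parent and the child on the path ($0$ if there is none). The problem is to find $u_L$ from the labels.

Let $\xi$ be uniform. Consider a deterministic algorithm that reads $q$ labels, where $(q+1)(m+1)\le L$. Count its output, a node of layer $L$, as query number $q+1$. In a fictitious run, answer query $j$ truthfully if its layer is less than $j(m+1)$, and by $000$ otherwise. Labels in layer $t$ depend only on $\xi_1,\dots,\xi_{t+1}$. So query $j$ of this run depends only on the first $(j-1)(m+1)$ bits of $\xi$. If its layer $t$ is at least $j(m+1)$, the word of $u_t$ consists of later bits, and the query hits the path with probability $2^{-m}$. If no such hit occurs, the true run equals the fictitious one and the output is wrong. The success probability is thus at most $(q+1)2^{-m}\le 1/(m+1)$. Hence the randomized query complexity, even with error $1/2$, is $\Omega(L/m)$.

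\emph{Lifting.} Write each label bit as the inner product modulo $2$ of two strings of length $\beta=\Theta(m)$, one held by each party. Each party then has a \emph{share} of $3\beta$ bits for every node. By Proposition \ref{pr:lift} in the appendix, finding $u_L$ requires $\Omega(L)$ bits.

\emph{The line system.} A symbol of $\Sigma$ is a node $u$ together with a string of $3\beta$ bits for $u$ and for each of its parents and children. Thus $|\Sigma|=2^{O(m)}$. A symbol is \emph{truthful} for a party if these strings are that party's shares.

Let $(x,y)$ be a configuration, with nodes $u$ and $u'$. If $u=u'$ or $u$ is a child of $u'$, both symbols carry strings for both nodes, and their inner products give \emph{claimed labels} at $u$ and $u'$. Call $(x,y)$ \emph{coherent} if either $u=u'$ and this node is claimed to be on the path, or $u$ is a child of $u'$ and the two are claimed to be on the path and to name each other. Let $G_A$ be the set of coherent configurations with $x$ truthful for Alice, and $G_B$ the set of those with $y$ truthful for Bob. The arcs are as follows.
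\begin{itemize}
\item $(x,y)\to(x',y)$ if both lie in $G_A$, $x$ is at the node of $y$, and $x'$ is at a child of that node.
\item $(x,y)\to(x,y')$ if both lie in $G_B$, $y'$ is at the node of $x$, and $y$ is at a parent of that node.
\end{itemize}
Let $\ell$ be the sum of the two layers. Let $o$ be the pair of truthful symbols at $u_0$, which the parties exchange at a cost of $O(m)$ bits.

A truthful symbol is determined by its node. Along an arc of Alice, the claimed label at the node of $y$ does not change, and it names the node of $x'$. So either end of the arc determines the other. The same holds for Bob, using the claimed label at the node of $x$. A configuration with equal nodes can be left only by an arc of Alice and entered only by an arc of Bob, and the reverse holds for the other configurations. This proves (L1). An arc of either party has coherent ends and leaves the other party's symbol unchanged, which gives (L2). Property (L3) is clear.

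Finally, $G_A\cap G_B$ is a single directed path of $2L+1$ configurations starting at $o$. Its last configuration is the only terminal one, and it reveals $u_L$.
\end{proof}

\section{Register Systems and Stationary Cells}

The next object lies halfway between a line system and a game. Its cells play the role of supports of mixed profiles.

\begin{definition}[Register system]
A \emph{register system} has nine registers, five owned by Alice and four by Bob. Register $i$ holds a symbol of an alphabet $\Sigma_i$, or the blank $\bot$. A \emph{state} $v$ gives the contents of all registers. A \emph{cell} is a set of states $\sigma=\prod_i\sigma_i$, where each $\sigma_i$ is $\{\bot\}$, $\{w\}$ or $\{w,\bot\}$ for some $w\in\Sigma_i$. The system has a \emph{potential} $\Phi$, which maps states to a totally ordered set and is injective on every cell.

The system is \emph{split} if each party can tell, from its own input, which of two states has the larger potential whenever they lie in a common cell and differ only in that party's registers.
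\end{definition}

We say that the symbol $w$ \emph{attracts} register $i$ at $v$ if $\Phi(w,v_{-i})<\Phi(\bot,v_{-i})$. We write $U_i(v)$ for the set of attracting symbols. It does not depend on $v_i$, and in a split system the owner of $i$ knows it.

\begin{definition}[Stationary cell]
A cell $\sigma$ is \emph{stationary} if there is no register $i$ and symbol $w$ satisfying one of the following:
\begin{itemize}
\item[(S1)] $w\in\sigma_i$, and $w\notin U_i(v)$ for all $v\in\sigma$;
\item[(S2)] $\sigma_i=\{w,\bot\}$, and $w\in U_i(v)$ for all $v\in\sigma$;
\item[(S3)] $\sigma_i=\{\bot\}$, and $U_i(v)=\{w\}$ for all $v\in\sigma$.
\end{itemize}
\end{definition}

Combining the three conditions, we see that in a stationary cell
\begin{equation}\label{eq:forced}
U_i(v)=\{w\}\text{ for all }v\in\sigma\quad\Longrightarrow\quad\sigma_i=\{w\}.
\end{equation}

\begin{theorem}\label{th:core}
Every line system yields a split register system, with alphabets $\Sigma$ and $\{0,1\}$, whose potential takes $O(\Lambda+1)$ values and which has the following property. In every stationary cell, three designated registers of Alice equal $\{x\}$ and three of Bob equal $\{y\}$, for some terminal configuration $(x,y)$.
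\end{theorem}

The rest of this section proves the theorem.

\medskip
\textbf{Routes.} Registers $1,2,3$ of Alice and $4,5,6$ of Bob are the \emph{data} registers, with alphabet $\Sigma$. Their joint content $X$ is called a \emph{point}, and consists of Alice's triple and Bob's triple. A point is \emph{full} if it has no blank. A triple is \emph{constant} if it is $www$ with $w\in\Sigma$. We identify the configuration $(x,y)$ with the point $(xxx;yyy)$.

Replace each arc $(x,y)\to(x',y)$ of Alice by the \emph{route}
\[
xxx\ \to\ \bot xx\ \to\ x'xx\ \to\ x'\bot x\ \to\ x'x'x\ \to\ x'x'\bot\ \to\ x'x'x',
\]
along which Bob's triple stays $yyy$. Do the same for the arcs of Bob. The three points of a route that contain a blank are its \emph{pivots}. Each has the \emph{old} symbol $x$ and the \emph{new} symbol $x'$. The \emph{fan} of a pivot is the set of full points obtained by filling its blank.

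\begin{lemma}\label{le:tracks}
The routes concatenate into disjoint directed paths, called \emph{tracks}. A full point on a track lies only in the fans of the pivots next to it on the track. A full point on no track lies in at most one fan, and in none if it is a configuration.
\end{lemma}

\begin{proof}
An inner point of a route shows the tail or the head of its arc. By (L1) it determines the arc, and the first claim follows. A configuration can lie only in the fan of the first pivot of a route leaving it, or of the last pivot of a route entering it.

Now take a full point that is not a configuration, and say that Alice's triple $abc$ is not constant. The point lies in no fan of Bob. It can lie in the fan of $\bot bc$ only if $b=c$, and in that of $ab\bot$ only if $a=b$. These two cases exclude each other. It can lie in the fan of $a\bot c$ only if there is an arc from $c$ to $a$. So it lies in at most two fans, and if it lies in two, it is the point $acc$ or $aac$ of the route of that arc. Conversely, a full inner point of a route lies in the fans of its two neighbors.
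\end{proof}

A point is \emph{stray} if it lies in a fan but on no track. Put $B(X)=\sum_{i:X_i=\bot}2^i$, and
\[
R(X)=\begin{cases}0&\text{if $X$ is a pivot,}\\ 1&\text{if $X$ is stray,}\\ B(X)&\text{otherwise.}\end{cases}
\]
Define a height $\lambda$ as follows. At a configuration $(x,y)$ it is $1+6\ell(x,y)$. After $j\le5$ steps on the route leaving $(x,y)$ it is $1+6\ell(x,y)+j$. Elsewhere it is $1$. Thus $\lambda$ is positive and increases strictly along tracks.

We next define a set $T_A$ of points, known to Alice.
\begin{itemize}
\item If Bob's triple is constant, then $X\in T_A$ when $X$ is a configuration of $G_A$, or lies on a route of Alice with ends in $G_A$.
\item Otherwise, $X\in T_A$ when Alice's triple is a constant $xxx$, Bob's triple has a first non-blank entry $y$, and $(x,y)\in G_A$.
\end{itemize}
Define $T_B$ symmetrically. By (L2), membership in $T_A$ is constant on each track, and so is membership in $T_B$. It follows that $T=T_A\cap T_B$ consists exactly of the configurations of $G_A\cap G_B$ and the routes between them. In particular $R=0$ on $T$.

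\medskip
\textbf{The potential.} The last three registers have alphabet $\{0,1\}$. They are the \emph{votes} $t_A$ of Alice and $t_B$ of Bob, and the \emph{gear} $s$, owned by Alice. The \emph{mode} of a state is \emph{reset} if $s=0$, \emph{backward} if $s=\bot$, \emph{forward} if $s=t_A=t_B=1$, and \emph{neutral} otherwise.

The idea is as follows. In forward mode the data slide along their track. Outside $T$ some party votes $0$, the gear falls to $0$, and the data return to the origin. On $T$ both symbols attract the gear, so the blank between them is an unstable position, which could carry a mixed equilibrium. There the data are driven backward to the origin, where $0$ ceases to attract. The neutral mode keeps the two directions apart.

Let $\Phi=(\Phi_1,\dots,\Phi_6)$, ordered lexicographically, with the following components.
\begin{itemize}
\item $\Phi_1$, the \emph{phase}, is $0$ if the mode is forward and $X\in T$. It is $1$ if $X=o$ and the mode is not forward. It is $2$ if $X\ne o$ and the mode is reset. It is $3$ otherwise.
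\item $\Phi_2=R(X)$, except in phase $2$. There $\Phi_2=\sum_{i\le 6}3^i\delta_i$, where $\delta_i$ is $0$, $1$ or $2$ according to whether $X_i$ is $o_i$, $\bot$ or another symbol.
\item $\Phi_3=\sum_{P\in\{A,B\}}\bigl|t_P-\ind[X\in T_P]\bigr|$, where $\bot$ counts as $1/2$.
\item $\Phi_4$ is $0$ if $s=\bot$. It is $-1$ if $s=1$ and neither vote is $0$. It is $1$ otherwise.
\item $\Phi_5$ is $-\lambda(X)$ in forward mode, $\lambda(X)$ in backward mode, and $0$ otherwise.
\item $\Phi_6$ is the sum of $2^i$ over the blank registers $i$ among all nine.
\end{itemize}
The last component makes $\Phi$ injective on cells. Every component except $\Phi_5$ takes a bounded number of values, so $\Phi$ takes $O(\Lambda+1)$ values.

\begin{lemma}\label{le:attract}
The attracting symbols are as follows.
\begin{itemize}
\item[(a)] Only the symbol $\ind[X\in T_P]$ attracts the vote $t_P$.
\item[(b)] The symbol $1$ attracts the gear iff neither vote is $0$. The symbol $0$ attracts it iff $X\ne o$.
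\item[(c)] In reset mode, only $o_i$ attracts data register $i$.
\item[(d)] In the other modes, let $X$ have a blank in register $i$. If $X$ is not a pivot, every symbol attracts register $i$. If $X$ is a pivot, then $U_i$ is $\{\text{new}\}$ in forward mode, $\{\text{old}\}$ in backward mode, and $\{\text{old},\text{new}\}$ in neutral mode.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Filling a blank vote changes the phase only if we write $1$ and thereby enter phase $0$. Then $X\in T$, in agreement with the claim. Otherwise $\Phi_3$ decides.

(b) Writing $1$ in a blank gear either enters phase $0$, and then both votes are $1$, or leaves the decision to $\Phi_4$. Writing $0$ lowers the phase from $3$ to $2$ if $X\ne o$. If $X=o$, it preserves $\Phi_1,\Phi_2,\Phi_3$ and raises $\Phi_4$.

(c) In reset mode, $o$ has phase $1$, and the other points are ordered by $\sum 3^i\delta_i$.

(d) Let $X'$ be obtained by writing $w$ in register $i$. If $X$ is not a pivot, its phase is $3$ and $R(X')<R(X)$, so $w$ attracts.

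Suppose that $X$ is a pivot. If $w$ is neither old nor new, $X'$ is stray by Lemma \ref{le:tracks}. It has phase $3$ and $R(X')=1>R(X)$, so $w$ does not attract. If $w$ is old or new, $X$ and $X'$ are neighbors on a track, and $\Phi_2,\Phi_3,\Phi_4$ agree. The phases also agree, unless $X'=o$ and the mode is not forward. In that case $w$ is old by (L3) and attracts, as claimed. In all other cases $\Phi_5$ decides in forward and backward mode, and $\Phi_6$ decides in neutral mode.
\end{proof}

\begin{lemma}\label{le:stationary}
The data part $\sigma_X$ of a stationary cell $\sigma$ is a single terminal configuration.
\end{lemma}

\begin{proof}
We use Lemma \ref{le:attract} throughout, and write $\sigma_s$ for the gear part of $\sigma$.

\emph{Step 1: no state of $\sigma$ is in reset mode.} Suppose that $0\in\sigma_s$. If $o\notin\sigma_X$, then $0$ attracts the gear on all of $\sigma$, so $\sigma_s=\{0\}$ by (S2). Then \eqref{eq:forced} gives $\sigma_X=\{o\}$, which is absurd. Hence $o\in\sigma_X$. Only the reset and backward modes occur in $\sigma$. A pivot in $\sigma_X$ has $o$ in its fan, so it comes just after $o$ and its old symbol is that of $o$. Thus $o_i$ attracts each data register $i$ on all of $\sigma$, and $\sigma_X=\{o\}$ by (S2). But at $o$ the symbol $0$ does not attract the gear, so (S1) holds, a contradiction.

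\emph{Step 2: the forward and backward modes do not both occur.} If some state of $\sigma$ is in forward mode, no vote is $0$ anywhere in $\sigma$. So $1$ always attracts the gear, and $\sigma_s=\{1\}$ by (S2).

\emph{Step 3: $\sigma_X$ is one point, or two neighbors on a track.} Suppose that $\sigma_i=\{w,\bot\}$ for a data register $i$. By (S2), $w$ fails to attract somewhere in $\sigma$. So $\sigma_X$ contains a pivot with its blank at $i$, whose fan contains the unique full point $p$ of $\sigma_X$.

If there are two such registers, $p$ lies in two fans. By Lemma \ref{le:tracks} it carries the new symbol of one pivot and the old symbol of the other. The first can fail to attract only in backward mode, and the second only in forward mode. This contradicts Step 2. If there is one such register, $\sigma_X$ consists of the pivot and $p$. By (S1), $w$ is old or new, so the two are neighbors on a track.

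\emph{Step 4: conclusion.} By Step 3, membership in each $T_P$ is constant on $\sigma_X$. By \eqref{eq:forced}, each vote has the single value $\ind[\sigma_X\subseteq T_P]$. If a vote is $0$, then $o\notin\sigma_X$ and only $0$ attracts the gear. This forces $\sigma_s=\{0\}$, against Step 1. So both votes are $1$ and $\sigma_X\subseteq T$. By (S2), $\sigma_s$ is $\{1\}$ or $\{\bot\}$. The mode is therefore constant on $\sigma$, and is forward or backward.

In these modes exactly one symbol attracts at a pivot. By \eqref{eq:forced}, $\sigma_X$ contains no pivot, so it is a single full point $p\in T$. In forward mode, \eqref{eq:forced} also shows that no pivot follows $p$. Then $p$ is a configuration that no arc leaves. In backward mode, no pivot precedes $p$, so $p$ is a configuration that no arc enters. In this case $p\ne o$, since at $o$ only $1$ would attract the gear.
\end{proof}

It remains to check that each party knows enough about $\Phi$.

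\begin{lemma}\label{le:split}
The register system is split.
\end{lemma}

\begin{proof}
Take two states of a cell that differ only in the registers of party $P$. Let $X$ and $Y$ be their data, and let $P'$ be the other party.

We first dispose of the phase. Both parties know whether a state has phase $1$, and whether it has phase $2$. If one state has phase $2$, the other has $s\ne1$ and cannot have phase $0$. If one state has phase $1$, the data of the other are $o$ with some registers of $P$ blanked. Such a point is in $T$ exactly when it is $o$ or a pivot of $P$. In both cases $P$ knows both phases. If they are equal, then either $X=Y$, or both phases are $2$ and the commonly known component $\Phi_2$ decides. In all other cases both phases are in $\{0,3\}$. Among such states, phase $0$ holds exactly when $(\Phi_2,\Phi_3,\Phi_4)$ takes its least possible value $(0,0,-1)$. So $\Phi_1$ can be ignored.

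Three cases remain. In the last two, $\Phi_2=R$.

\emph{Case $X=Y$.} The component $\Phi_2$ and the term of $P'$ in $\Phi_3$ agree in the two states. Since $\lambda(X)>0$, the comparison of $\Phi_5$ depends only on the modes. Party $P$ knows everything else.

\emph{Case $X\ne Y$, and the triple of $P'$ is not constant.} A point with a blank in the triple of $P$ is then neither a pivot nor stray, so $R=B$ there. At most one of the two points, say $X$, has no blank in that triple, and then $R(X)\le B(X)+1<B(Y)$. So $R(X)$ and $R(Y)$ always compare like the distinct known numbers $B(X)$ and $B(Y)$.

\emph{Case $X\ne Y$, and the triple of $P'$ is constant.} Neither point is a pivot of $P'$ or a stray point in a fan of $P'$. So $P$ knows $R(X)$ and $R(Y)$, and we may assume that they are equal. The two points have different sets of blanks, so one is a pivot and both values are $0$. They are thus a pivot and a non-stray point of its fan, or two pivots whose fans meet. By Lemma \ref{le:tracks} they lie on routes of $P$ within one track. Hence the term of $P'$ in $\Phi_3$ is the same in both states, and $P$ knows $\lambda(X)$, $\lambda(Y)$ and everything else.
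\end{proof}

Lemmas \ref{le:stationary} and \ref{le:split} prove Theorem \ref{th:core}.

\section{Ordinal Potential Games with Two Actions}

We now let many two-action players operate each register. Let $\rho>0$ be the absolute constant of Proposition \ref{pr:code} in the appendix. For $0<\gamma\le\frac12$, let $k$ be the least odd integer with $k\ge2\gamma^{-2}\ln(8/\rho)$.

\begin{proposition}\label{pr:binary}
There is an absolute constant $C_1$ with the following property. Take a split register system whose alphabets have at most $|\Sigma|$ symbols and whose potential takes $K$ values. Let $r\ge C_1\log(|\Sigma|/\gamma)$ and $n\ge9kr$. Then there is a two-action game with $n$ players and costs in $\{0,1\}$ such that:
\begin{itemize}
\item[(i)] each party knows the costs of its own players;
\item[(ii)] the game has an ordinal potential with $O(Kn^2)$ values;
\item[(iii)] every mixed profile in which all but $\rho r/8$ players have regret at most $\frac12-\gamma$ determines a stationary cell $\sigma$, and the owner of register $i$ can read $\sigma_i$ from the strategies of its own players.
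\end{itemize}
\end{proposition}

\begin{proof}
\emph{The game.} Let $d$ be the relative Hamming distance on $\{0,1\}^r$. Encode the symbols $w$ by words $\hat w$ at pairwise distance at least $10\rho$. For $C_1$ large this is possible, and $1/r\le\rho/4$.

Register $i$ is represented by a word $Z_i\in\{0,1\}^r$. Each bit of $Z_i$ is the majority action of its own \emph{committee} of $k$ players, who belong to the owner of the register. A pure profile determines a state $v$: we put $v_i=w$ if $d(Z_i,\hat w)\le\rho$, and $v_i=\bot$ if there is no such $w$.

For $U\subseteq\Sigma_i$, let $w_U$ be the element of $U$ if $|U|=1$, and a fixed symbol otherwise. Put
\[
g_U(Z)=\begin{cases}
d(Z,\hat w)-2&\text{if } d(Z,\hat w)\le2\rho\text{ for some }w\in U,\\
3-d(Z,\hat w)&\text{if } d(Z,\hat w)\le2\rho\text{ for some }w\notin U,\\
d(Z,\hat w_U)&\text{otherwise.}
\end{cases}
\]
The three cases have disjoint ranges, and no two of the balls of radius $2\rho$ are adjacent. So adjacent words receive different values. The \emph{preferred value} of a bit of $Z_i$ is the one that minimizes $g_{U_i(v)}(Z_i)$, the other bits being fixed. It does not depend on the actions of the committee of that bit. A player pays $0$ if she plays the preferred value of her bit, and $1$ otherwise. The $n-9kr$ remaining players belong to Bob and always prefer $0$. The system is split, so (i) holds.

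\emph{The potential.} Order lexicographically the triples
\[
\Bigl(\Phi(v),\ \ \sum_i g_{U_i(v)}(Z_i),\ \ \text{number of players paying }1\Bigr).
\]
There are $O(Krn)$ of them. Every unilateral deviation is a switch to the preferred value or the reverse of one, so consider such a switch. If no bit changes, only the third component changes, and it drops. If a bit changes but $v$ does not, the second component drops. Otherwise some $v_i$ changes between $\bot$ and a symbol $w$, and both versions of $Z_i$ are within $2\rho$ of $\hat w$. The word moves towards $\hat w$ exactly when $w\in U_i(v)$, so $\Phi$ drops. This proves (ii).

\emph{Firm bits.} Fix a profile as in (iii). Call a bit \emph{firm} for a value if that value is preferred with probability at least $1-\gamma/2$. In the committee of such a bit, a player with regret at most $\frac12-\gamma$ plays the other value with probability at most $(\frac12-\gamma)/(1-\gamma)\le\frac12-\frac\gamma2$. If all $k$ members have such a regret, Hoeffding's inequality shows that the bit takes the other value with probability at most $e^{-k\gamma^2/2}\le\rho/8$. At most $\rho r/8$ committees contain a player with larger regret. Therefore:
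\begin{itemize}
\item[(F)] In each register, the expected number of firm bits that miss their firm value is at most $\rho r/4$.
\end{itemize}

\emph{The cell.} Let $\mu_i(w)=\mathbb{E}\,d(Z_i,\hat w)$. By the triangle inequality, at most one $w$ has $\mu_i(w)\le3\rho$. Put $\sigma_i=\{w\}$ if $\mu_i(w)\le\rho/2$, put $\sigma_i=\{w,\bot\}$ if $\rho/2<\mu_i(w)\le3\rho/2$, and put $\sigma_i=\{\bot\}$ if there is no such $w$.

Let $E$ be the event that $|d(Z_i,\hat w)-\mu_i(w)|\le\rho/4$ for all $i$ and $w$. The bits are independent, so $E$ fails with probability at most $18|\Sigma|e^{-r\rho^2/8}$. This is at most $\gamma/2$ for $C_1$ large. On $E$ we have $v\in\sigma$. We now exclude (S1), (S2) and (S3).

Under (S1) or (S2) we have $\mu_i(w)\le3\rho/2$. On $E$, the word $Z_i$ and all its neighbors are then within $2\rho$ of $\hat w$. Under (S1), every bit is firm for the opposite of its value in $\hat w$, and (F) gives $\mu_i(w)\ge1-\rho/4$. Under (S2), every bit is firm for its value in $\hat w$, and (F) gives $\mu_i(w)\le\rho/4$. Both contradict the definition of $\sigma_i$.

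Under (S3), we have $U_i(v)=\{w\}$ on $E$. Suppose first that some $w'\ne w$ has $\mu_i(w')\le3\rho$. On $E$, the word $Z_i$ and its neighbors lie in no ball of radius $2\rho$, except possibly that of $\hat w'$. Consider a position where $\hat w$ and $\hat w'$ differ. Giving this bit its value in $\hat w$ moves the word away from $\hat w'$ and towards $\hat w$. This lowers $g_{\{w\}}$, whether the move stays inside the ball of $\hat w'$, leaves it, or stays outside. All these positions are thus firm for their value in $\hat w$. Then (F) gives $\mu_i(w')\ge10\rho-\rho/4$, a contradiction.

So $\mu_i(w')>3\rho$ for all $w'\ne w$. On $E$, the word $Z_i$ and its neighbors avoid the balls of all these symbols. Outside those balls, $g_{\{w\}}$ is a strictly increasing function of the distance to $\hat w$. Hence every bit is firm for its value in $\hat w$, and $\mu_i(w)\le\rho/4$. This contradicts $\sigma_i=\{\bot\}$.
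\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$ and $0<\gamma\le\frac12$ satisfy $\gamma^2n\ge C_0\log n$, and let $H$ be an integer with $C_0n^2\le H\le2^{c_0\gamma^2n}$. There is a family of two-action games with $n$ players and costs in $\{0,1\}$, each having an ordinal potential with values in $\{0,\dots,H\}$, such that:
\begin{itemize}
\item[(i)] finding a $(\frac12-\gamma)$-Nash equilibrium requires $\Omega(H/n^2)$ bits of communication;
\item[(ii)] every distributed algorithm needs $\Omega(H/n^3)$ expected rounds to reach one, in some game of the family.
\end{itemize}
Both statements remain true if any $c_0\gamma^2n$ players are allowed arbitrary regret.
\end{theorem}

\begin{proof}
Let $r=\lfloor n/(9k)\rfloor=\Theta(\gamma^2n)$. Apply Proposition \ref{pr:line}, Theorem \ref{th:core} and Proposition \ref{pr:binary} in turn. The resulting potential has at most $C_2Ln^2$ values, for an absolute constant $C_2$. Choose $L$ to be the largest power of two with $C_2Ln^2\le H$, and replace the values of the potential by their ranks.

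We have $\log|\Sigma|=O(\log L)=O(c_0\gamma^2n)$ and $\log(1/\gamma)\le\log n\le\gamma^2n/C_0$. For $c_0$ small and $C_0$ large, it follows that $r\ge C_1\log(|\Sigma|/\gamma)$, that $c_0\gamma^2n\le\rho r/8$, and that $L$ is large enough for Proposition \ref{pr:line}. From an approximate equilibrium, Alice reads a symbol $x$ and Bob a symbol $y$ such that $(x,y)$ is terminal. This proves (i).

For (ii), the parties simulate the algorithm. At each round they exchange the $n$ actions played and the candidate symbols read from $Q(t)$. With $O(1)$ more bits they test whether these symbols form a terminal configuration. A round thus costs $O(n)$ bits. If the expected time is at most $\tau$ in every game, then by Markov's inequality $3\tau$ rounds succeed with probability at least $2/3$. Hence $n\tau=\Omega(L)$.
\end{proof}

A routine sampling argument shows that the exponent has the right order.

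\begin{corollary}\label{co:main}
Let $\gamma^2n\ge C\log n$, for a large absolute constant $C$. In two-action ordinal potential games with costs in $\{0,1\}$, the communication and query complexities of finding a $(\frac12-\gamma)$-Nash equilibrium are both $2^{\Theta(\gamma^2n)}$. The upper bound needs no potential.
\end{corollary}

\begin{proof}
A query can be simulated with one bit of communication. So Theorem \ref{th:main}, with $H$ as large as allowed, gives both lower bounds, and it suffices to prove the upper bound for queries. If $\gamma>1/4$, query the whole game.

Otherwise, let $q_i$ be the probability of action $1$, and let $D_i(q)=c_i(1,q_{-i})-c_i(0,q_{-i})$. The regret of player $i$ is $\max\{q_iD_i(q),(q_i-1)D_i(q)\}$, which is $2$-Lipschitz for the $\ell_1$ norm. Restrict every $q_i$ to $[\frac12-2\gamma,\frac12+2\gamma]$. The restricted game has an equilibrium, and its regrets in the original game are at most $\frac12-2\gamma$. So a grid of mesh at most $\gamma/(4n)$ in this box contains a point with regrets at most $\frac12-\frac32\gamma$.

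Let $a$ be a uniform pure profile. For every $q$ in the box, $2^n\Pr_q[a]\,D_i(a)$ has mean $D_i(q)$ and second moment at most $(1+16\gamma^2)^n$. Take the median of $O(n\log(n/\gamma))$ averages, each over $O(\gamma^{-2}e^{16\gamma^2n})$ samples. With probability at least $2/3$, this estimates all $D_i$ at all grid points within $\gamma/4$. Output the grid point whose largest estimated regret is least.
\end{proof}

The construction is efficient, so it also gives the computational complexity. In the problem \textsc{Ordinal-Nash}$(\eps)$, we are given Boolean circuits for the costs of a two-action game and for an integer function promised to be an ordinal potential. We must find an $\eps$-Nash equilibrium. This is trivial for $\eps\ge\frac12$.

\begin{theorem}\label{th:cls}
Fix $0<\eps<\frac12$. Then \textsc{Ordinal-Nash}$(\eps)$ is CLS-hard under deterministic polynomial-time reductions, and it reduces to a problem of CLS in randomized polynomial time.
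\end{theorem}

\begin{proof}
Take an instance $(S,P,V)$ of the problem in Proposition \ref{pr:eopl}, and let $\Sigma=\{0,1\}^m$. For each arc $x\to x'$, give Alice the arc $(x,0^m)\to(x',0^m)$. Give Bob no arcs. Put $\ell(x,y)=V(x)$, $o=(0^m,0^m)$ and $G_B=\Sigma^2$. Let $G_A$ consist of $o$ and the ends of all arcs. This is a line system, and its terminal configurations give solutions of the instance.

Apply Theorem \ref{th:core} and Proposition \ref{pr:binary}, with $\gamma=\frac12-\eps$ and $n=O(m)$. The potential $\Phi$ and the descriptions of the sets $U_i$ in Lemma \ref{le:attract} are computable in polynomial time, and so is decoding. Hence the costs and the ordinal potential have circuits of polynomial size. In an $\eps$-Nash equilibrium we have $\mu_1(x)\le\rho/2$ for some solution $x$. Rounding each bit of $Z_1$ to its more likely value gives a word within $\rho$ of $\hat x$, which we decode.

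For the other direction, let $\delta$ be a small constant multiple of $\eps$. Draw polynomially many random vectors of thresholds in $[0,1]^n$. Comparing them with $q$ gives independent samples from the profile $q$. By Hoeffding's inequality and a union bound, with high probability the sample means $\widehat D_i(q)$ are within $\delta$ of $D_i(q)$ at all points of a grid of mesh $\delta/n$. Interpolate them on the standard triangulation of the grid. The map $q\mapsto q-\widehat D(q)$, truncated to $[0,1]^n$, is then Lipschitz and computable in polynomial time. Its $\delta$-approximate fixed points have regrets $O(\delta)$, and finding one is in PPAD \cite{Pap}. Finding a local minimum of the potential, which is a pure equilibrium, is in PLS. The task of solving either of these two instances lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$.
\end{proof}

\section{Ordinal Potential Games with Two Players}

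With two players, each one controls several registers and can correlate them, so the concentration argument is no longer available. Instead, a player will be allowed to write a symbol only if her opponent permits it.

\begin{theorem}\label{th:two}
Let $\eps_0=10^{-14}$. Finding an $\eps_0$-Nash equilibrium of a two-player $N\times N$ ordinal potential game requires $N^{\Omega(1)}$ bits of communication. Every distributed algorithm needs $N^{\Omega(1)}$ expected rounds to reach one in some such game.
\end{theorem}

\begin{proof}
Take the register system given by Proposition \ref{pr:line} and Theorem \ref{th:core}. The players are Alice and Bob.

\emph{The game.} For each of her own registers $i$, a player chooses a content $v_i\in\Sigma_i\cup\{\bot\}$ and a \emph{request} $a_i\in\Sigma_i$. For each register $j$ of her opponent, she chooses a \emph{permit} $b_j\in\Sigma_j$. Register $i$ is \emph{faulty} if $v_i\notin\{\bot,b_i\}$. Let $f$ be the number of faulty registers.

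When $f=0$, consider the cell in which each register $i$ of player $P$ ranges over $\{b_i,\bot\}$ and the other registers keep their contents. Let $\mathrm{rank}_P\le31$ be the number of its states with a smaller potential than $v$. Put
\[
W=2\,\#\{i:a_i\notin U_i(v)\}+\#\{i:a_i\ne b_i\}.
\]
Let $W_P\le19$ be the same expression with the first count restricted to the registers of $P$. The cost of $P$ is
\[
c_P=\begin{cases}10^5f&\text{if }f>0,\\ 20\,\mathrm{rank}_P+W_P&\text{if }f=0.\end{cases}
\]
It is at most $639$ when $f=0$, and $P$ knows it because the system is split. We divide all costs by $10^6$ at the end.

\emph{The potential.} Give a pure profile the value $(0,\Phi(v),W)$ if $f=0$, and $(f,0,0)$ otherwise, in lexicographic order. A deviation with $f>0$ before or after it clearly moves cost and potential in the same direction. Suppose that $f=0$ on both sides. Player $P$ does not control the permits of her own registers, so the cell defining $\mathrm{rank}_P$ does not change. If $v$ changes, then $\mathrm{rank}_P$ moves in the direction of $\Phi$ and outweighs $W_P$. If $v$ does not change, then $W_P$ and $W$ vary by the same amount. So this is an ordinal potential.

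\emph{Well-supported profiles.} Consider a mixed profile in which every action used costs at most $1/2$ more than a best response. Let $\sigma_i$ be the support of $v_i$. We show that $\sigma$ is a stationary cell.

Suppose that a used action has $v_i=w\ne\bot$. Blanking $v_i$ saves $10^5\Pr[b_i\ne w]$ in faults and loses at most $639$ otherwise. Hence $\Pr[b_i\ne w]\le1/100$. This can hold for only one symbol $w$, so $\sigma$ is a cell. The opponent can then remove all faults at $i$ by permitting that symbol. By the same computation, each of his used actions meets a fault at $i$ with probability at most $1/100$. Thus every used action of either player meets $f=0$ with probability at least $0.91$.

Call a modification of an action \emph{safe} if it never raises $f$ against the used actions of the opponent. A safe modification does not raise the cost when $f>0$. So no used action has a safe modification that saves at least $1$ whenever $f=0$.

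Under (S1), blanking $v_i=w$ is safe and lowers the rank whenever $f=0$. This is impossible.

Under (S2) or (S3), we first show that the request $a_i$ is always $w$. Replacing another request by $w$ does not affect $f$. Under (S3), it saves at least $2-1$ whenever $f=0$. Under (S2), it saves at least $1$ when $f=0$ and $b_i=w$, which has probability at least $0.9$. It can lose only when $b_i\ne w$, which has probability at most $0.01$, and then it loses at most $1$. In both cases the expected gain exceeds $1/2$. So $a_i=w$ in every used action.

Next, since $\sigma_i\subseteq\{w,\bot\}$, replacing another permit $b_i$ by $w$ is safe for the opponent, and it saves $1$ whenever $f=0$. So $b_i=w$ in every used action. Finally, some used action has $v_i=\bot$. Writing $w$ instead is now safe, and it lowers the rank whenever $f=0$. This contradiction shows that $\sigma$ is stationary.

\emph{Approximate equilibria.} Take an $\eps_0$-Nash equilibrium of the rescaled game. Delete the actions that cost more than $\sqrt{\eps_0}$ above a best response, and renormalize. By Markov's inequality, each player loses a mass of at most $\sqrt{\eps_0}$. So the expected cost of any action changes by at most $\sqrt{\eps_0}$, and every remaining action is within $3\sqrt{\eps_0}$ of a best response. Before rescaling, this amounts to $0.3<1/2$. By Theorem \ref{th:core}, in the original profile Alice writes $x$ and Bob writes $y$ in their data registers, each with probability at least $1-10^{-7}$, for some terminal configuration $(x,y)$.

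Finding such a profile therefore takes $\Omega(L)$ bits. Each player has $L^{O(1)}$ actions. Choose $L=N^{\Omega(1)}$ so that there are at most $N$ of them, and duplicate actions to get exactly $N$. A round of a distributed algorithm is simulated with $O(\log N)$ bits, as in Theorem \ref{th:main}.
\end{proof}

We have not tried to optimize $\eps_0$ or the constants in the exponents. In our two-action games, the cost of a player depends on almost all the other players. We expect that Theorem \ref{th:cls} also holds for graphical games of bounded degree. Proving this would require collecting the votes and distributing the mode by local rules, without creating improvement cycles.

\appendix
\section{Results About Lifting, Codes and Search Problems}

Write $R^{\mathrm{dt}}_\eta$ and $R^{\mathrm{cc}}_\eta$ for randomized query and public-coin communication complexity with error $\eta$. The following is \cite[Theorem 1.2]{CFKMP} for the inner product $\mathrm{IP}$ on $\beta$ bits, whose discrepancy is at most $2^{-\beta/2}$. It covers promise problems, by accepting every output on inputs that violate the promise.

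\begin{proposition}\label{pr:lift}
There is a constant $C$ such that, for every search problem $\mathcal S$ on $\{0,1\}^M$ and every $\beta\ge C\log M$,
\[
R^{\mathrm{cc}}_{1/3}(\mathcal S\circ \mathrm{IP}^M)=\Omega\Bigl(\bigl(R^{\mathrm{dt}}_{1/3+2^{-\beta/16}}(\mathcal S)-O(1)\bigr)\,\beta\Bigr).
\]
\end{proposition}

The next statement follows by padding from any asymptotically good family of efficiently decodable codes, such as that of \cite{SS}.

\begin{proposition}\label{pr:code}
There are constants $0<\rho\le1/10$ and $C$ such that, for all $m\ge1$ and $r\ge Cm$, some code $\{0,1\}^m\to\{0,1\}^r$ has relative distance at least $10\rho$ and can be encoded, and decoded up to relative distance $2\rho$, in time polynomial in $r$.
\end{proposition}

The last result concerns \textsc{End-of-Potential-Line} \cite{FGMS}, stated in terms of its graph.

\begin{proposition}[\cite{FGHS,GHJ}]\label{pr:eopl}
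We have $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and the following problem is complete for this class. We are given circuits $S,P:\{0,1\}^m\to\{0,1\}^m$ with $P(0^m)=0^m$, and a circuit $V:\{0,1\}^m\to\mathbb N$. There is an arc $x\to x'$ when $S(x)=x'$, $P(x')=x$ and $V(x')>V(x)$. We must find a vertex other than $0^m$ with exactly one incident arc, or output $0^m$ if it is isolated.
\end{proposition}

\end{document}
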